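# Can the data tell whether a confidence interval for an extreme quantile covers?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much doubt about coverage remains once a confidence interval for a heavy-tailed extreme quantile has been computed. The quantile level decreases at most polynomially with the sample size. Consider a second-order class with known exponent $s$ and known constant. Take any one-sided bound whose asymptotic coverage error is at most $\varepsilon$, uniformly over the class with a 20 times larger constant. We construct a statistic that decides whether the bound covers, with asymptotic error probability $O(\varepsilon^{1/(1+2s)})$, and we show that this order is optimal.

Next, take any two-sided interval whose coverage converges to $\gamma>1/2$, uniformly over the class with twice the constant. Asymptotically, its coverage can be certified on an event of probability at least $2\gamma-1$, and its conditional coverage is at most $1/2$ elsewhere. The value $2\gamma-1$ is sharp. Finally, if the coverage of a one-sided bound converges only pointwise, a consistent decision still exists on average over an explicit random family of second-order tails.

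**Keywords:** Extreme quantiles; confidence interval; conditional coverage; heavy-tailed distribution.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent positive random variables with continuous distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Write $\bar F=1-F$ and $Q(u)=\inf\{x:\bar F(x)\le u\}$. We consider the extreme quantile $Q(\beta_n)$, where $n\beta_n\to c\in[0,1)$. Inference on it needs a model for the tail, and a common one is the following.

**(A.1)** For some $d,\xi>0$, $u^\xi Q(u)\to d$ as $u\to0$.

**(A.2)** For some $\rho<0$, some function $A$ vanishing at infinity, and all $t>0$,
$$\lim_{u\to0}\frac{t^\xi Q(tu)/Q(u)-1}{A(1/u)}=\frac{t^{-\rho}-1}{\rho}.$$

The estimators of Hill [8] and Weissman [16] are
$$\hat\xi_n(m)=\frac1m\sum_{i=1}^m\ln\frac{X_{n-i+1,n}}{X_{n-m,n}},\qquad \hat Q_n(m)=X_{n-m,n}\Big(\frac m{n\beta_n}\Big)^{\hat\xi_n(m)},$$
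where a non-integer $m$ is rounded down. Pivotal intervals for $Q(\beta_n)$ are studied by Buitendag et al. [2]. Gardes and Maistre [5] propose instead the interval $I_n^{GM}$ with endpoints
$$X_{n-\lfloor n\alpha_n\rfloor,n}\,(b_n^\pm/\beta_n)^{\hat\xi_n(m_n)}.$$
Here $b_n^\pm$ are the quantiles of orders $(1\pm\gamma)/2$ of the Beta$(\lfloor n\alpha_n\rfloor+1,n-\lfloor n\alpha_n\rfloor)$ law, and $n\alpha_n$ and $m_n$ tend to infinity and are $o(n)$. They prove that the coverage tends to $\gamma$ under (A.1) and (A.2) when
$$m_n^{1/2}A(n/m_n)\to0,\qquad (n\alpha_n)^{1/2}\max\big(|A(1/\alpha_n)|,\ m_n^{-1/2}\ln(\alpha_n/\beta_n)\big)\to0.\tag{1}$$

To correct this interval, they estimate the *sign of the error* of Hill's estimator by comparing it with a faster estimator [5, Proposition 2]. The same device can be applied to the endpoints.

**Proposition 1** *Under (A.1), (A.2) and (1), with probability tending to one, $I_n^{GM}$ contains $Q(\beta_n)$ if and only if it contains $\hat Q_n(m_n)$.*

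Thus a 95% interval of this type fails for 5% of large samples, and its user can tell which ones. Proposition 1 does not say whether a better construction would avoid this. The aim of this paper is to answer that question: can an interval have the announced coverage probability and still leave its user in doubt?

Sets of samples on which the conditional coverage differs from the nominal one are a classical subject, see Buehler [1], Robinson [14], and Müller and Norets [12]. For tail inference, the optimality theory concerns rates and lengths, see Hall and Welsh [7], Drees [4], Carpentier and Kim [3], Sasaki and Wang [15] and Zhou [17], and Low [11] for other functionals. The closest work is that of Pfanzagl [13]. It shows that optimal rates slower than $n^{-1/2}$ conflict with locally uniform convergence of distributions and of coverage probabilities. Our qualitative Corollary 1 belongs to this line of ideas. To our knowledge, the sharp relation between coverage error and remaining doubt (Theorem 1), the sharp two-sided statement (Theorem 2) and the statement without uniformity (Theorem 3) are new. None of them requires the procedure to have a limit law or a rate, or even to be consistent.

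Section 2 treats one-sided bounds, Section 3 two-sided intervals, and Section 4 pointwise convergence. The results are asymptotic, and no finite-sample claim is made. The proofs are in the Appendix.

## 2 Construction of the verdict

From now on,
$$n\beta_n\to c\in[0,1)\quad\text{and}\quad\ln(1/\beta_n)=O(\ln n).\tag{2}$$
Statistics may use an independent randomization. For a distribution with density $f$ and unbounded support, let $\lambda_F(x)=xf(x)/\bar F(x)$. Fix $s>0$, and let $\mathcal H(L)$ be the set of such distributions that satisfy the following condition.

**(A.3)** For some $\xi=\xi(F)>0$ and almost all $x\ge Q(1/2)$, one has $|\xi\lambda_F(x)-1|\le L\bar F(x)^s$.

This is a second-order class of the type used in [4, 7]. Its members satisfy (A.1). The Burr, Fréchet and absolute Student laws belong to it for $s=-\rho$ and $L$ large. Fix $L>0$ and put
$$k=\Big(\frac{n^s}L\Big)^{2/(1+2s)},\qquad \ell_n=\ln\frac k{n\beta_n},\qquad \sigma_n(F)=\frac{\xi(F)\ell_n}{\sqrt k},\qquad \hat\sigma_n=\frac{\hat\xi_n(k)\ell_n}{\sqrt k}.\tag{3}$$
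Then $L(k/n)^s=k^{-1/2}$, so that $k$ balances bias and standard deviation.

Let $B=(B_n)$ be a sequence of positive statistics, used as upper bounds of level $p\in(0,1)$. Its coverage error is
$$e(B)=\limsup_{n\to\infty}\sup_{F\in\mathcal H(20L)}\big|\mathbb P_F(B_n\ge Q(\beta_n))-p\big|.$$
The factor 20 has not been optimized. A *verdict* is a statistic $D_n$ with values in $\{0,1\}$, and its risk is
$$r_n(B_n,D_n)=\sup_{F\in\mathcal H(L)}\mathbb P_F\big(D_n\ne\mathbf 1\{B_n\ge Q(\beta_n)\}\big).$$

**Definition 1** *For an integer $J\ge1$ and $j=0,\dots,J$, let $h_j=2^{j/s}$ and*
$$\Delta_j=\hat\sigma_n^{-1}\ln\big(B_n/\hat Q_n(h_jk)\big).$$
*Let $\hat\jmath$ be the largest $j\in\{1,\dots,J\}$ such that $|\Delta_j|>2^j$, with $\hat\jmath=0$ if there is none. The verdict is $D_n^{(J)}=\mathbf 1\{\Delta_{\hat\jmath}\ge0\}$.*

The rule is in the spirit of Lepski [10]. It trusts the least variable Weissman estimator whose distance to $B_n$ cannot be explained by bias. It uses $s$, $L$, the sample and the value of $B_n$, but not the way $B_n$ was obtained.

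Informally, it works for the following reason. A change of the tail above its top $hk$ observations can move $\ln Q(\beta_n)$ by $h^s\sigma_n$ while moving the law of the sample by only $h^{s+1/2}$. Take $h^{s+1/2}=\varepsilon$. If the coverage error is $\varepsilon$, then $\ln B_n$ can fall between the two targets only with probability $O(\varepsilon)$. On the scale $\sigma_n$, it therefore has average density $O(\varepsilon^{1/(1+2s)})$ near the target. A verdict is difficult only when $B_n$ is near the target on this scale.

**Theorem 1** *Assume (2). There are positive constants $C_s$ and $c_p$, depending only on $s$ and on $p$ respectively, with the following properties.*

*i) If $e(B)\le\varepsilon$ with $\varepsilon\in[0,1]$, then for every $J\ge1$,*
$$\limsup_{n\to\infty}r_n(B_n,D_n^{(J)})\le C_s\,\varepsilon^{1/(1+2s)}+\exp(-4^J).$$

*ii) For every $\varepsilon\in(0,1]$, there is a sequence $B$ with $e(B)\le\varepsilon$ and*
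$$\liminf_{n\to\infty}\inf_{D_n}r_n(B_n,D_n)\ge c_p\,\varepsilon^{1/(1+2s)}.$$

Letting $J\to\infty$, we obtain
$$\sup_{B:\ e(B)\le\varepsilon}\ \limsup_{n\to\infty}\ \inf_{D_n}r_n(B_n,D_n)\asymp\varepsilon^{1/(1+2s)}.$$
Note that $e(B)$ counts overcoverage as well as undercoverage. Hence a bound that is uniformly valid over $\mathcal H(20L)$, and for which no verdict has vanishing risk, must be conservative somewhere. Bounds that add a worst-case bias, as in [15], are conservative in this sense.

## 3 Two-sided intervals

When both endpoints are uniformly asymptotically exact, the conclusion of Proposition 1 always holds.

**Corollary 1** *Assume (2). Let $B_n^-\le B_n^+$ be such that $\mathbb P_F(B_n^\pm\ge Q(\beta_n))\to p^\pm\in(0,1)$ uniformly over $\mathcal H(2L)$. Then, with probability tending to one uniformly over $\mathcal H(L)$, the interval $[B_n^-,B_n^+]$ contains $Q(\beta_n)$ if and only if it contains $\hat Q_n(k)$.*

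This follows from Lemma 5 in the Appendix. If only the total coverage is prescribed, the errors of the two endpoints may offset each other, and some doubt can remain. To measure it, call a sequence of observable events $\mathcal C_n$ a *certificate* for the random intervals $I_n$ if
$$\sup_{F\in\mathcal H(L)}\mathbb P_F\big(\mathcal C_n\cap\{Q(\beta_n)\notin I_n\}\big)\to0.\tag{4}$$

**Theorem 2** *Assume (2) and let $\gamma\in(1/2,1)$.*

*i) Let $I_n$ be any random intervals such that $\mathbb P_F(Q(\beta_n)\in I_n)\to\gamma$ uniformly over $\mathcal H(2L)$. There is a certificate $\mathcal C_n$ such that*
$$\liminf_{n\to\infty}\inf_{F\in\mathcal H(L)}\mathbb P_F(\mathcal C_n)\ge2\gamma-1,\qquad \limsup_{n\to\infty}\sup_{F\in\mathcal H(L)}\mathbb P_F\big(Q(\beta_n)\in I_n\mid\mathcal C_n^c\big)\le\frac12.$$

*ii) There are randomized intervals satisfying the assumption of i) for which every certificate has $\limsup_n\mathbb P_F(\mathcal C_n)\le2\gamma-1$ at every Pareto law $F$.*

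For $\gamma=0.95$, large samples therefore fall into two recognizable groups. The first contains at least 90% of them, and there coverage is practically certain. In the second, the interval covers no more often than a coin comes up heads.

## 4 A result under pointwise convergence

The guarantee in [5] holds for each fixed $F$. We now show that such a guarantee can already force a verdict. Fix $\rho<0$ and $s>-\rho$. Let $\Pi$ be the law of a sequence $\omega=(\omega_j)_{j\ge1}$ of independent uniform variables on $[-1,1]$. Define $F_\omega$ through its quantile function by $Q_\omega(1)=1$ and
$$-u\,(\ln Q_\omega)'(u)=(1+u^{-\rho})\exp\Big(\sum_{j\ge1}\omega_j2^{-js}\mathbf 1\{u<2^{-j}\}\Big).\tag{5}$$
With $\xi=\exp(\sum_j\omega_j2^{-js})$, the right-hand side is $\xi(1+u^{-\rho})(1+O(u^s))$. Hence every $F_\omega$ satisfies (A.1) and (A.2), with $A(x)=\xi x^\rho$.

Take $L=1$ in (3) and $m=\lfloor k\rfloor$. The Weissman estimator corrected for this known second-order term is given by
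$$\ln\check Q_n=\ln X_{n-m,n}+\frac{\hat\xi_n(m)}{1+(m/n)^{-\rho}/(1-\rho)}\int_{\beta_n}^{m/n}(1+u^{-\rho})\frac{du}u.$$

**Theorem 3** *Assume (2), and suppose that $\mathbb P_{F_\omega}(B_n\ge Q_\omega(\beta_n))\to p$ for $\Pi$-almost every $\omega$. This holds in particular if the coverage of $B_n$ tends to $p$ at every distribution satisfying (A.1) and (A.2). Then*
$$\int\mathbb P_{F_\omega}\big(\mathbf 1\{B_n\ge\check Q_n\}\ne\mathbf 1\{B_n\ge Q_\omega(\beta_n)\}\big)\,\Pi(d\omega)\to0.$$

The verdict uses the form of the family (5). The bound $B_n$ may also use it, and may even depend on $\Pi$.

## Appendix - Proofs

### Preliminary results

Uniform statements are proved along arbitrary sequences $F_n$. Let $U_i=\bar F_n(X_i)$ and $\theta_n(F)=\ln Q(\beta_n)$, and put
$$T_n(F)=\frac{\ln B_n-\theta_n(F)}{\sigma_n(F)},\qquad W_n(h)=\frac{\ln\hat Q_n(hk)-\theta_n(F_n)}{\sigma_n(F_n)}.$$
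The argument $F_n$ is omitted when no confusion can arise. The norm of $L^2(0,\infty)$ is $\|\cdot\|$, and $\Phi$ is the standard normal distribution function.

For a bounded function $g$ on $(0,\infty)$ with bounded support, let
$$M_n(g)=\frac1{\sqrt k}\sum_{i=1}^n\Big(\int_{U_i}^1g(nu/k)\frac{du}u-g(nU_i/k)\Big),\qquad S_n(h)=\frac{M_n(\mathbf 1_{(0,h)})}h.$$
Integration by parts shows that, for large $n$, $M_n(g)$ is centered with variance $\|g\|^2$. The third absolute moments of its terms sum to $O(k^{-1/2})$. By linearity, the variables $M_n(g)$ are jointly asymptotically Gaussian, with the $L^2$ inner product as covariance. In particular $S_n(h)\xrightarrow{d}\mathcal N(0,1/h)$.

The first two lemmas are a version of the local perturbations of [4, 7].

**Lemma 1** *Suppose that $\lambda_{G_n}=(1-k^{-1/2}g_n(n\bar F_n/k))\lambda_{F_n}$ on $\{\bar F_n>n^{-2}\}$. Suppose also that the $g_n$ are uniformly bounded, vanish outside a fixed bounded interval, and satisfy $\|g_n-g\|\to0$. Then, under $F_n$, the likelihood ratio $\Lambda_n$ of $G_n^{\otimes n}$ to $F_n^{\otimes n}$ satisfies*
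$$\ln\Lambda_n=M_n(g)-\|g\|^2/2+o_{\mathbb P}(1).\tag{6}$$
*The two sequences of laws are mutually contiguous, and their total variation distance is at most $\|g\|/2+o(1)$. If $M_n(g)-\|g\|^2/2\ge x-o(1)$ on events $E_n$, then*
$$\mathbb P_{F_n}(E_n)\le e^{-x}\,\mathbb P_{G_n}(E_n)+o(1).\tag{7}$$

**Proof** – At a point $y$ with $u=\bar F_n(y)>n^{-2}$, integration of the hazard rates gives
$$\ln\frac{\bar G_n(y)}u=\frac1{\sqrt k}\int_u^1g_n(nw/k)\frac{dw}w.\tag{8}$$
The ratio of the densities is $(1-k^{-1/2}g_n(nu/k))\bar G_n(y)/u$. With probability tending to one, all the $U_i$ exceed $n^{-2}$. Expanding the logarithm,
$$\ln\Lambda_n=M_n(g_n)-\frac1{2k}\sum_ig_n^2(nU_i/k)+O_{\mathbb P}(k^{-1/2}).$$
The second term has mean $-\|g_n\|^2/2$ and variance $O(1/k)$, and $M_n(g_n-g)$ has vanishing variance. This proves (6), and Le Cam's first lemma gives contiguity. The distance equals $\mathbb E(1-\Lambda_n)_+$, which tends to $2\Phi(\|g\|/2)-1\le\|g\|/2$. Finally, (7) follows from $\mathbb P_{G_n}(E_n)\ge\mathbb E_{F_n}(\Lambda_n\mathbf 1_{E_n})$. ■

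For a function $g$ with finitely many steps and bounded support, let $[g]=\sup_{x>0}|g(x)-g(0+)|/x^s$. Note that $[t\mathbf 1_{(0,h)}]=|t|h^{-s}$.

**Lemma 2** *Let $F_n\in\mathcal H(aL)$ with $a\ge0$, and let $b>a+[g]$. For large $n$, there is $G_n\in\mathcal H(bL)$ to which Lemma 1 applies with limit $g$, and such that*
$$\theta_n(G_n)=\theta_n(F_n)+g(0+)\,\sigma_n(F_n),\qquad\sigma_n(G_n)/\sigma_n(F_n)\to1.$$

**Proof** – By (A.3), for $u'<u$ with $u$ small, the quantile function of $F_n$ satisfies
$$\ln\frac{Q(u')}{Q(u)}=\xi\int_{u'}^u(1+\eta(w))\frac{dw}w,\qquad|\eta(w)|\le\frac{aLw^s}{1-aLw^s}.\tag{9}$$
By (2), there is $C\ge2$ with $n^{-C}=o(\beta_n)$. For $|z|\le1$, let $g_z=g+z\mathbf 1_{(0,1)}$ and $c_z(u)=1-k^{-1/2}g_z(nu/k)$. Define $G$ by $\lambda_G=c_z(\bar F_n)\lambda_{F_n}$ on $\{\bar F_n>n^{-C}\}$ and $\lambda_G=c_z(0+)/\xi$ elsewhere. Its tail index is $\xi/c_z(0+)\sim\xi$.

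Formula (8) holds on $\{\bar F_n>n^{-C}\}$ and shows that $\bar G/\bar F_n\to1$ uniformly there. Hence $\beta'=\bar F_n(e^{\theta_n(G)})$ satisfies $\beta'\sim\beta_n$. A second use of (8) gives
$$\ln(\beta_n/\beta')=k^{-1/2}\big(g_z(0+)\ell_n+O(1)\big).$$
By (9), $\theta_n(G)-\theta_n(F_n)=(g(0+)+z+o(1))\sigma_n$ uniformly in $z$. The left-hand side is continuous in $z$, so it equals $g(0+)\sigma_n$ for some $z=z_n\to0$. This defines $G_n$.

The median of $G_n$ is that of $F_n$. Where $u=\bar F_n\in(n^{-C},1/2]$,
$$|\xi(G_n)\lambda_{G_n}-1|\le(1+o(1))\big(aLu^s+k^{-1/2}[g_{z_n}](nu/k)^s\big)\le(a+[g]+o(1))\,L\bar G_n^{\,s}.$$
Further in the tail, the left-hand side is zero. Thus $G_n\in\mathcal H(bL)$. ■

**Lemma 3** *If $F_n\in\mathcal H(aL)$ and $h>0$, then $|W_n(h)-S_n(h)|\le ah^s+o_{\mathbb P}(1)$ and $\hat\sigma_n/\sigma_n\to1$ in probability.*

**Proof** – Let $m=\lfloor hk\rfloor$, $v=hk/n$, $V=U_{m+1,n}$ and $N(u)=\#\{i:U_i<u\}$. Recall that $V/v=1+O_{\mathbb P}(k^{-1/2})$. Put $\bar E=m^{-1}\sum_{i\le m}\ln(V/U_{i,n})$. Then
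$$m(\bar E-1)=\int_0^VN(u)\frac{du}u-N(V),\qquad\sqrt k\,M_n(\mathbf 1_{(0,h)})=\int_0^vN(u)\frac{du}u-N(v).$$
Both right-hand sides are unchanged when $N(u)$ is replaced by $N(u)-nu$. The process $k^{-1/2}(N(xk/n)-xk)$ converges to a Brownian motion on compact sets, so their difference is $o_{\mathbb P}(\sqrt k)$. Therefore $\sqrt k(\bar E-1)=S_n(h)+o_{\mathbb P}(1)$.

By (9), $|\hat\xi_n(m)/\xi-\bar E|\le(ah^s+o_{\mathbb P}(1))k^{-1/2}$ and
$$\ln\hat Q_n(m)-\theta_n=(\hat\xi_n(m)-\xi)\ln\frac m{n\beta_n}+\xi\ln\frac m{nV}+\xi\,O_{\mathbb P}(V^s).$$
The last two terms are $\xi\,O_{\mathbb P}(k^{-1/2})=o_{\mathbb P}(\sigma_n)$, and $\ln(m/(n\beta_n))\sim\ell_n$. Both claims follow. ■

**Lemma 4** *If $e(B)\le\varepsilon$, $F_n\in\mathcal H(18L)$ and $\delta>0$, then*
$$\limsup_n\mathbb P_{F_n}(|T_n(F_n)|<\delta)\le2\varepsilon+\delta^{1+1/(2s)}.$$

**Proof** – Apply Lemma 2 to $g=\pm\delta\mathbf 1_{(0,h)}$ with $h=\delta^{1/s}$. Since $[g]=1$, we obtain $G_n^\pm\in\mathcal H(20L)$, under which the coverage event is $\{T_n(F_n)\ge\pm\delta\}$. By Lemma 1,
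$$|\mathbb P_{F_n}(T_n(F_n)\ge\pm\delta)-p|\le\varepsilon+\delta\sqrt h/2+o(1).$$
Subtracting the two probabilities gives the result. ■

The last lemma uses the classical completeness argument for similar tests. A related use of the Gaussian limit experiment appears in [9].

**Lemma 5** *Let $I_n$ be random intervals whose coverage tends to $\gamma\in(0,1)$ uniformly over $\mathcal H(2L)$. Then, for every real $t$,*
$$\sup_{F\in\mathcal H(L)}\big|\mathbb P_F\big(Q(\beta_n)e^{t\sigma_n(F)}\in I_n\big)-\gamma\big|\to0.$$

**Proof** – Let $F_n\in\mathcal H(L)$ and $E_n=\{e^{\theta_n+t\sigma_n}\in I_n\}$. Take $0<h<1<H$ with $H^s>|t|$, and let $g_x=t\mathbf 1_{(0,H)}+x\mathbf 1_{[h,H)}$. Any subsequence has a further subsequence along which, under $F_n$,
$$\big(\mathbf 1_{E_n},\,M_n(\mathbf 1_{(0,H)}),\,M_n(\mathbf 1_{[h,H)})\big)\xrightarrow{d}(\chi,N_1,N_2).$$
Since $(N_1,N_2)$ is Gaussian, the function
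$$\phi(x)=\mathbb E\big[\chi\exp(tN_1+xN_2-\|g_x\|^2/2)\big]$$
is analytic on $\mathbb R$.

If $|x|<h^s$, then $[g_x]<1$, and Lemma 2 gives $G_n\in\mathcal H(2L)$ whose coverage event is exactly $E_n$. Le Cam's third lemma yields $\phi(x)=\lim\mathbb P_{G_n}(E_n)=\gamma$. Hence $\phi=\gamma$ on all of $\mathbb R$.

Now $g_{-t}=t\mathbf 1_{(0,h)}$, so the Gaussian total variation bound gives $|\phi(-t)-\mathbb E\chi|\le|t|\sqrt h/2$. Every limit point of $\mathbb P_{F_n}(E_n)$ is therefore within $|t|\sqrt h/2$ of $\gamma$, and $h$ is arbitrarily small. ■

### Proof of main results

**Proof of Proposition 1** – Under (A.1) and (A.2), $\ln Q(u)=\ln d-\xi\ln u+O(|A(1/u)|)$, see [6, Theorem 2.3.9]. Under (1), $\hat\xi_n(m_n)-\xi=O_{\mathbb P}(m_n^{-1/2})$, see [6, Theorem 3.2.5]. With $V=U_{\lfloor n\alpha_n\rfloor+1,n}$, the endpoints $B_n^\pm$ of $I_n^{GM}$ thus satisfy
$$\ln\frac{B_n^\pm}{Q(\beta_n)}=\xi\ln\frac{b_n^\pm}V+(\hat\xi_n(m_n)-\xi)\ln\frac{b_n^\pm}{\beta_n}+O_{\mathbb P}(|A(1/\alpha_n)|).$$
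After multiplication by $(n\alpha_n)^{1/2}$, the first term has a non-degenerate normal limit and the others vanish by (1). The same expansion gives
$$\ln\frac{\hat Q_n(m_n)}{Q(\beta_n)}=O_{\mathbb P}\Big(m_n^{-1/2}\Big[\ln\frac{m_n}{n\alpha_n}+\ln\frac{\alpha_n}{\beta_n}\Big]\Big)=o_{\mathbb P}\big((n\alpha_n)^{-1/2}\big),$$
where we used (1) and its consequence $n\alpha_n/m_n\to0$. So the probability that an endpoint lies between $Q(\beta_n)$ and $\hat Q_n(m_n)$ tends to zero. ■

**Proof of Theorem 1** – i) We may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by a limit. Let $F_n\in\mathcal H(L)$. By Lemma 3, there are $\eta_n\to0$ and events of probability tending to one on which
$$|W_n(h_j)-S_n(h_j)|\le2^j+\eta_n\quad(0\le j\le J),\qquad 2^J|\hat\sigma_n/\sigma_n-1|\le\eta_n.$$
We work on these events.

*Step 1: a wrong verdict forces a large noise term.* Suppose that $T_n\ge0$ and $D_n^{(J)}=0$. Let $i$ be the smallest index in $\{0,\dots,J\}$ with $T_n\le16\cdot2^i$, and let $i=J$ if there is none. Put $j=\max(i,\hat\jmath)$. There are three cases.

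- If $j=0$, then $W_n(1)>T_n$, so $S_n(1)\ge T_n-1-\eta_n$.
- If $j=\hat\jmath\ge1$, then $\Delta_j<-2^j$, so $S_n(h_j)\ge T_n-2\eta_n$.
- If $j=i>\hat\jmath$, then $|\Delta_j|\le2^j$ and $T_n>8\cdot2^j$, so $S_n(h_j)\ge T_n-2^{j+1}-2\eta_n\ge3T_n/4-2\eta_n$.

In all cases,
$$S_n(h_j)\ge\tfrac34T_n-\mathbf 1\{j=0\}-2\eta_n.\tag{10}$$
Moreover $T_n\le16\cdot2^j$, unless $j=J$ and $T_n>16\cdot2^J$. In that exceptional case (10) gives $S_n(h_J)\ge10\cdot2^J$ for large $n$, an event of limiting probability at most $\exp(-50\cdot4^J)$.

*Step 2: change of measure.* Put $\delta=\varepsilon^{2s/(1+2s)}\le1$, so that the bound in Lemma 4 is $3\varepsilon$. The event $\{0\le T_n<\delta/2\}$ has probability at most $3\varepsilon+o(1)$.

Fix $j$ and $t=l\delta/2\le16\cdot2^j$, where $l\ge1$ is an integer. Let $E_n$ be the event that $t\le T_n<t+\delta/2$ and (10) holds. Apply Lemma 2 to $g=t\mathbf 1_{(0,h_j)}$. Since $[g]\le16$, we obtain $G_n\in\mathcal H(18L)$. For large $n$, $E_n\subset\{|T_n(G_n)|<\delta\}$, so Lemma 4 gives $\mathbb P_{G_n}(E_n)\le3\varepsilon+o(1)$. On $E_n$,
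$$M_n(g)-\frac{\|g\|^2}2=h_j\Big(tS_n(h_j)-\frac{t^2}2\Big)\ge\frac{h_jt^2}4-t\mathbf 1\{j=0\}-o(1)\ge\frac{h_jt^2}8-2-o(1).$$
By (7), $\mathbb P_{F_n}(E_n)\le3\varepsilon\exp(2-h_jt^2/8)+o(1)$.

*Step 3: summation.* There are finitely many pairs $(j,l)$, and
$$\sum_{l\ge1}e^{-h_j(l\delta/2)^2/8}\le\frac2\delta\int_0^\infty e^{-h_jt^2/8}dt=\frac{2\sqrt{2\pi}}\delta\,2^{-j/(2s)}.$$
The case $T_n<0$, $D_n^{(J)}=1$ is identical after reversing all signs. The upper limit of the error probability is therefore at most
$$6\varepsilon\Big(1+\frac{2e^2\sqrt{2\pi}}{\delta\,(1-2^{-1/(2s)})}\Big)+2\exp(-50\cdot4^J).$$
Since $\varepsilon\le\varepsilon/\delta=\varepsilon^{1/(1+2s)}$, this proves i).

ii) Let $z=\Phi^{-1}(p)$, $h=(\varepsilon/8)^{2/(1+2s)}<1$ and $B_n=\hat Q_n(hk)\exp(z\hat\sigma_n/\sqrt h)$. For $F_n\in\mathcal H(20L)$, Lemma 3 gives
$$\big|\sqrt h\,T_n-\sqrt h\,S_n(h)-z\big|\le20h^{s+1/2}+o_{\mathbb P}(1).$$
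Hence $e(B)\le20h^{s+1/2}/\sqrt{2\pi}\le\varepsilon$.

Now let $F\in\mathcal H(0)$ be a Pareto law, and let $G_n\in\mathcal H(L)$ be given by Lemma 2 for $g=\frac12\mathbf 1_{(0,1)}$. On $E_n=\{0\le T_n(F)<1/2\}$, the bound covers the quantile of $F$ and misses that of $G_n$. For any verdict,
$$2r_n(B_n,D_n)\ge\mathbb P_F(E_n,D_n=0)+\mathbb P_{G_n}(E_n,D_n=1)\ge\mathbb E_F\big[\mathbf 1_{E_n}\min(1,\Lambda_n)\big].$$
Under $F$, the pair $(T_n,\ln\Lambda_n)$ converges in law to
$$\big(N_1/h+z/\sqrt h,\ (N_1+N_2)/2-1/8\big),$$
where $N_1\sim\mathcal N(0,h)$ and $N_2\sim\mathcal N(0,1-h)$ are independent. When the first coordinate is nonnegative, $N_1\ge-|z|$. Restricting to $N_2\ge0$, the last expectation has a limit of at least
$$\tfrac12e^{-|z|/2-1/8}\big(\Phi(\sqrt h/2-z)-\Phi(-z)\big)\ge\tfrac14e^{-|z|/2-1/8}\,\Phi'(|z|+\tfrac12)\sqrt h.$$
Finally, $\sqrt h\ge\varepsilon^{1/(1+2s)}/8$. ■

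**Proof of Corollary 1** – Apply Lemma 5 to $(0,B_n^\pm]$. For each endpoint and each real $t$, $\mathbb P_{F_n}(T_n\ge t)\to p^\pm$. Thus $|T_n|\to\infty$ in probability. Since $W_n(1)=O_{\mathbb P}(1)$, the probability that an endpoint lies between $Q(\beta_n)$ and $\hat Q_n(k)$ tends to zero. ■

**Proof of Theorem 2** – i) By a diagonal argument, the convergence in Lemma 5 still holds at $t=\pm\tau_n$ for some $\tau_n\to\infty$. Define
$$K_n=\big[\hat Q_n(k)e^{-\tau_n\hat\sigma_n/2},\ \hat Q_n(k)e^{\tau_n\hat\sigma_n/2}\big],\qquad\mathcal C_n=\{K_n\subset I_n\}.$$
By Lemma 3, with probability tending to one uniformly over $\mathcal H(L)$, $K_n$ contains $Q(\beta_n)$ and lies between the points $Q(\beta_n)e^{\pm\tau_n\sigma_n}$. The first fact gives (4).

The interval $I_n$ contains both of these points with probability at least $2\gamma-1-o(1)$. The second fact then gives $\mathbb P_F(\mathcal C_n)\ge2\gamma-1-o(1)$. Finally, by (4),
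$$\mathbb P_F\big(Q(\beta_n)\notin I_n\mid\mathcal C_n^c\big)=\frac{1-\gamma+o(1)}{\mathbb P_F(\mathcal C_n^c)}\ge\frac12-o(1).$$

ii) Take $K_n$ as above with $\tau_n=\ln n$. Split it into $K_n^-=K_n\cap(0,\hat Q_n(k))$ and $K_n^+=K_n\setminus K_n^-$. Independently of the sample, let $I_n$ be $K_n$, $K_n^-$ or $K_n^+$ with probabilities $2\gamma-1$, $1-\gamma$ and $1-\gamma$. Its coverage is $\gamma\,\mathbb P_F(Q(\beta_n)\in K_n)$, which tends to $\gamma$ uniformly over $\mathcal H(2L)$.

Let $\mathcal C_n$ be a certificate, $F$ a Pareto law and $t>0$. Lemma 2, with $g=-t\mathbf 1_{(0,h)}$ and $h^s>t$, gives $G_n\in\mathcal H(L)$. On $E_n=\{I_n=K_n^+,\ W_n(1)>-t\}$, the interval misses the quantile of $G_n$. By (4), $\mathbb P_{G_n}(\mathcal C_n\cap E_n)\to0$, and contiguity gives the same limit under $F$. Hence
$$\limsup_n\mathbb P_F(\mathcal C_n,\ I_n=K_n^+)\le\Phi(-t).$$
Let $t\to\infty$, and argue symmetrically for $K_n^-$. Only the choice $I_n=K_n$ remains, and it has probability $2\gamma-1$. ■

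**Proof of Theorem 3** – All remainders below are uniform in $\omega$.

*Step 1: $\ln\check Q_n-\theta_n=O_{\mathbb P}(\sigma_n)$.* Let $V=U_{m+1,n}=(m/n)(1+O_{\mathbb P}(k^{-1/2}))$. By (5),
$$\hat\xi_n(m)=\xi\big(1+O_{\mathbb P}(k^{-1/2})\big)\frac1m\sum_{i\le m}\int_{U_{i,n}/V}^1\big(1+(Vw)^{-\rho}\big)\frac{dw}w.$$
Given $V$, the ratios $U_{i,n}/V$ are the order statistics of $m$ uniform variables. The average is thus $1+(m/n)^{-\rho}/(1-\rho)+O_{\mathbb P}(k^{-1/2})$. Also by (5),
$$\theta_n-\ln X_{n-m,n}=\xi\int_{\beta_n}^{m/n}(1+u^{-\rho})\frac{du}u+O_{\mathbb P}(k^{-1/2}).$$
The claim follows. It remains to prove that $|T_n|\to\infty$ in probability under the joint law $\bar{\mathbb P}$ of $\omega$ and the sample.

*Step 2: shifting one coordinate.* It suffices to work along a subsequence on which the fractional part of $\log_2(n/k)$ converges. There are then arbitrarily small and arbitrarily large $h$ for which some indices $j=j_n$ satisfy $h^{(n)}:=n2^{-j}/k\to h$.

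Fix a real $t$ and add $t(h^{(n)})^{-s}$ to $\omega_j$. Call the new distribution $G$, and write $F=F_\omega$, $x_j=Q_\omega(2^{-j})$ and $r=\exp(t/\sqrt k)$. The shift multiplies $\ln(Q(u)/x_j)$ by $r$ for $u<2^{-j}$, and changes nothing else. Hence
$$\theta_n(G)=\theta_n(F)+(t+o(1))\sigma_n(F),\qquad\sigma_n(G)=r\sigma_n(F).\tag{11}$$

For $x>x_j$, we have $\lambda_G(x)=\lambda_F(x^*)/r$, where $x^*=x_j(x/x_j)^{1/r}$. Now $1/\lambda_F(x)$ is the right-hand side of (5) at $u=\bar F(x)$, and is bounded away from zero and infinity. We compare its two factors at $x$ and $x^*$.

- With $y=\ln(x/x_j)$, the first factor changes by $O(2^{j\rho}ye^{-c'y}k^{-1/2})$ for some $c'>0$. This is $o(k^{-1/2})$ uniformly in $y$.
- The second factor changes by $O(2^{-js})=O(k^{-1/2})$. It does not change if $\bar F(x)$ and $\bar F(x^*)$ lie in the same dyadic interval.

Moreover $\bar F(x^*)/\bar F(x)\to1$ when $n\bar F(x)/k$ is fixed. So $\lambda_G/\lambda_F$ has the form required in Lemma 1, with $g_n$ uniformly bounded and $g_n\to t\mathbf 1_{(0,h)}$ almost everywhere, hence in $L^2$.

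*Step 3: averaging.* Fix $R,K>0$ and $\tau\in(0,1)$. Choose indices $i=i_n$ as in Step 2, with a limit $H$ such that $\tau H^s>R$. Then choose indices $j=j_n$ with a limit $h<H$. Let $\delta=\tau h^s/2$ and $\Omega_l=\{|\omega_l|\le1-\tau\}$, so that $\Pi(\Omega_l^c)=\tau$.

By dominated convergence, the $\Pi$-average of the absolute coverage error tends to zero. For large $n$, the shifts of $\omega_j$ with $t=\pm\delta$ map $\Omega_j$ into the support of $\Pi$ and preserve the measure. Integrating the argument of Lemma 4 over $\Omega_j$ and using (11), we obtain
$$\bar{\mathbb P}(\Omega_j,\ |T_n|\le\delta/2)\le\delta\sqrt h+o(1).$$

For $|t|\le R$, the shift of $\omega_i$ maps $\Omega_i\cap\Omega_j$ into $\Omega_j$ and preserves the measure. On $\{|S_n(H)|\le K\}$, inequality (7) applies with $e^{-x}=C':=\exp(H(RK+R^2/2))$. With (11), this yields
$$\bar{\mathbb P}\big(\Omega_i\cap\Omega_j,\ |S_n(H)|\le K,\ |T_n-t|\le\delta/4\big)\le C'\delta\sqrt h+o(1).$$
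Cover $[-R,R]$ by at most $4R/\delta+1$ such intervals. By Chebyshev's inequality for $S_n(H)$,
$$\limsup_n\bar{\mathbb P}(|T_n|\le R)\le2\tau+\frac1{HK^2}+C'(4R+\delta)\sqrt h.$$
The constant $C'$ does not depend on $h$. Let $h\to0$, then $K\to\infty$, then $\tau\to0$. Since $R$ is arbitrary, $|T_n|\to\infty$ in probability, and Step 1 completes the proof. ■
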